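# A short proof of a corrected sink characterization for binary exclusive-or skew acyclic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal ordering of binary variables often proceeds by detecting a variable without children. For binary exclusive-or skew acyclic models, the main theorem of Inazumi et al. (2011) asserts that such a variable is characterized by a simple test on its conditional probabilities. We show that this theorem is false as stated, so that no proof of it at full strength exists. A model with three variables defeats the test, and its causal structure is not identifiable. We then prove a corrected theorem, valid for every model in the class, by flipping one bit and taking one average. The test can accept a variable with children only if a ratio of two noise log-odds is a dyadic fraction. We also determine exactly the noise parameters for which such an error is possible.

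## 1 INTRODUCTION

Conditional independence generally determines a directed acyclic graph (DAG) only up to Markov equivalence (Spirtes et al., 2000). Restrictions on the way noise enters a system can remove this ambiguity, as in linear non-Gaussian models (Shimizu et al., 2006). For binary data, Inazumi et al. (2011) introduced the binary exclusive-or skew acyclic model, or "*BExSAM*". Their Theorem 1 says that a variable is a sink endogenous variable if and only if its conditional probability given all the others always equals $q$ or $1-q$ for one constant $q$. Their proof applies Bayes' rule over the descendants and compares four rational expressions.

However, the effects of several children can cancel, and the theorem then fails. The aim of this paper is to give a short proof of what remains true. Our argument uses no lemma and no comparison of cases. It yields the intended equivalence for all Boolean functions and all noise parameters outside an explicit set of measure zero.

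Section 2 reviews related work. Section 3 presents the model, the counterexample and the corrected theorem. Section 4 describes the exceptions and derives identifiability. Section 5 locates the gap in the original argument. The appendices contain all proofs.

## 2 RELATED WORK

The model, the test and the fact that every sink passes it are due to Inazumi et al. (2011). An extended version (Inazumi et al., 2014) states the same theorem with all noise probabilities below $1/2$, and our counterexample applies to it too. We know of no earlier correction.

Peters et al. (2011a) and Suzuki et al. (2014) studied identifiability under additive noise modulo an integer. Peters et al. (2011b) obtained multivariate identifiability by assuming bivariate identifiability after suitable conditioning. That assumption concerns conditional distributions and does not follow from skewness of the noises. Their proof selects a "youngest" node and removes common sinks of two models, and we use both devices.

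Rolland et al. (2022) detect sinks by splitting a derivative of the log density into a term for the variable itself and one term for each child. Our log-odds formula is the binary form of this standard decomposition. Song et al. (2026) use finite differences for count variables, but require at least three values per variable. Vo et al. (2026) detect sinks from the same conditional distributions as ours, assuming that the noise does not become less random along an edge. Our theorem needs no such ordering.

## 3 PROPOSED PRINCIPLES

### 3.1 BExSAM

We recall the model, numbering the variables in a causal order.

**Definition 1** *A BExSAM on binary variables $X=\{x_1,\dots,x_d\}$ is a system*

$$x_j=f_j(x_1,\dots,x_{j-1})\oplus e_j,\qquad j=1,\dots,d,$$

*where $\oplus$ is exclusive-or, each $f_j$ is a Boolean function, and the $e_j$ are jointly independent binary noises with $p_j=p(e_j=1)\in(0,1)\setminus\{1/2\}$. The "weight" of $x_j$ is*

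$$w_j=\left|\log\frac{p_j}{1-p_j}\right|>0.$$

The DAG has an edge $x_i\to x_j$ when $f_j$ actually depends on $x_i$. A "*sink*" is a variable without children. It is "*endogenous*" if it has a parent.

**Definition 2** *A "control" is an assignment $V=(v_j)_{j\ne i}$ of values to $X_i=X\setminus\{x_i\}$. We call $x_i$ "flat with constant $q$" if $p(x_i=1|X_i=V)\in\{q,1-q\}$ for every control $V$, and "flat" if such a $q$ exists.*

The original theorem claims that $x_i$ is an endogenous sink if and only if it is flat. One defect is only a matter of wording: an isolated variable is flat but not endogenous. We remove it by considering all sinks. The next defect is substantial.

**Example 1** *Let $p_1=p_2=1/3$, $p_3=1/5$ and*

$$x_1=e_1,\qquad x_2=x_1\oplus e_2,\qquad x_3=x_1x_2\oplus e_3.$$

Multiplying the three noise probabilities gives the following table.

| $(x_2,x_3)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
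|---|---|---|---|---|
| $45\,p(x_1=0,x_2,x_3)$ | 16 | 4 | 8 | 2 |
| $45\,p(x_1=1,x_2,x_3)$ | 4 | 1 | 2 | 8 |
| $p(x_1=1\mid x_2,x_3)$ | 1/5 | 1/5 | 1/5 | 4/5 |

Thus **$x_1$ is flat although it has two children**, which refutes the original theorem.

Moreover, this joint distribution is unchanged when $x_1$ and $x_3$ are exchanged. It is therefore also generated by

$$x_3=e_1,\qquad x_2=x_3\oplus e_2,\qquad x_1=x_3x_2\oplus e_3,$$

where $x_1$ is the sink. Hence no criterion based on the observed distribution can characterize the sinks of every BExSAM.

### 3.2 CHARACTERIZATION

Our main theorem makes no assumption beyond Definition 1.

**Theorem 1** *Let $x_i$ be a variable with $r$ children in a BExSAM.*

1. *If $r=0$, then $x_i$ is flat with constant $p_i$.*
2. *Suppose that $r\ge1$ and that $x_i$ is flat with constant $q$. Let $x_h$ be its last child in the causal order. Then $q\in\{p_h,1-p_h\}$ and*

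$$\frac{w_i}{w_h}=\frac{m}{2^{r-1}}\quad\text{for an integer } m \text{ with } 0<m<2^{r-1}.\tag{1}$$

*In particular, unless $x_i$ has children and (1) holds, $x_i$ is a sink if and only if it is flat.*

*Proof.* See Appendix 1.

In Example 1 we have $r=2$, $q=p_3$ and $w_1/w_3=\log2/\log4=1/2$, the only ratio that (1) permits.

Since (1) implies $w_i<w_h$, the constant $q$ in part 2 is never $p_i$ or $1-p_i$. So one form of the equivalence holds without any exception:

$$x_i\text{ is a sink}\iff p(x_i=1|X_i=V)\in\{p_i,1-p_i\}\text{ for every control }V.$$

A sink is endogenous exactly when both values occur, because this means that $f_i$ is not constant.

## 4 EXCEPTIONS AND IDENTIFIABILITY

The results of this section are not needed for Theorem 1.

### 4.1 STRUCTURE IDENTIFICATION

An error of the test requires a triangle in the DAG as well as the numerical coincidence (1).

**Proposition 1** *In part 2 of Theorem 1, some child of $x_i$ is a parent of $x_h$.*

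*Proof.* See Appendix 2.

**Definition 3** *An edge $x_i\to x_h$ is "critical" if some child of $x_i$ is a parent of $x_h$ and (1) holds, where $r$ is the number of children of $x_i$.*

**Corollary 1** *In a BExSAM without critical edges, the flat variables are exactly the sinks. Furthermore, every BExSAM with the same joint distribution has the same DAG.*

*Proof.* See Appendix 2.

No condition is imposed on the competing model. Each of the following suffices for the hypothesis.

- No ratio $w_i/w_h$ has the form (1) with $r<d$. This excludes only finitely many hypersurfaces of noise parameters.
- The weights do not increase along any edge, as when all noises have the same distribution.
- The skeleton of the DAG has no triangle.

### 4.2 EXCEPTIONAL NOISE PARAMETERS

We next fix the noises and the causal order, and let the Boolean functions vary. For $M>0$, define finite sets backwards by

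$$A_d(M)=\{-M,M\},$$

$$A_{j-1}(M)=A_j(M)\cup\{t: t-w_j\in A_j(M)\text{ and }t+w_j\in A_j(M)\}.$$

**Proposition 2**

1. *Given $p_1,\dots,p_d$, some choice of $f_1,\dots,f_d$ makes $x_i$ a flat variable with children if and only if $w_i\in A_i(w_h)$ for some $h>i$ with $w_h>w_i$.*
2. *For every $r\ge2$ and every odd $m$ with $0<m<2^{r-1}$, some BExSAM has a flat variable with exactly $r$ children for which the ratio in (1) is $m/2^{r-1}$.*

*Proof.* See Appendix 3.

Part 1 determines exactly the noise parameters for which the test is correct for all Boolean functions. Part 2 shows that every dyadic fraction in $(0,1)$ occurs, with the smallest number of children that Theorem 1 allows.

## 5 DISCUSSION

The original proof derives four expressions, labeled (t4)–(t7), for the conditional probability of a variable with a child $x_h$. They share two factors $\alpha$ and $\beta$ coming from the other descendants, and the proof argues that they take more than two values. However, the four expressions need not all be attained with the same $\alpha$ and $\beta$.

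In Example 1, consider $x_1=1$ and $h=3$. The function $f_3$ responds to $x_1$ only when $x_2=1$, which gives $\alpha=2/3$ and $\beta=1/3$. Since $f_1$ is constant, only (t4) and (t5) occur. Their values are $1/5$ and $4/5$, which flatness permits.

The noise parameters in the main simulation of Inazumi et al. (2011) are not exceptional. Up to inversion, their odds are $9$, $4$, $7/3$ and $3/2$. By unique prime factorization, no positive integer power of one of these equals such a power of another. Every ratio of weights is therefore $1$ or irrational, and Corollary 1 applies.

Our results concern exact distributions. We have not studied how many samples are needed near an exceptional parameter.

## 6 CONCLUSION

Skewness of the noises alone guarantees neither the sink characterization nor the identifiability of a BExSAM. Both hold when the model has no critical edge. The corrected characterization follows from one observation: flipping a child negates its term in the log-odds and leaves all earlier terms unchanged.

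## Appendix 1

**Proof of Theorem 1**

Let $C$ be the set of indices of the children of $x_i$, and let $V^b$ be the control $V$ completed by $x_i=b$. The probability of a full assignment $v$ is $\prod_j p(e_j=v_j\oplus f_j(v))>0$. Canceling the factors that do not involve $x_i$ gives

$$L(V):=\log\frac{p(x_i=1|X_i=V)}{p(x_i=0|X_i=V)}=T_i(V)+\sum_{j\in C}T_j(V),$$

where

$$T_i=\log\frac{p(e_i=1\oplus f_i(V))}{p(e_i=f_i(V))}=\pm w_i,\qquad T_j=\log\frac{p(e_j=v_j\oplus f_j(V^1))}{p(e_j=v_j\oplus f_j(V^0))}\quad(j>i).$$

Here $T_j=0$ if $f_j(V^1)=f_j(V^0)$. Otherwise $T_j=\pm w_j$, and flipping $v_j$ exchanges its numerator and denominator. As no term involves a later variable,

$$\text{flipping } v_j \text{ negates } T_j \text{ and preserves } T_k \text{ for } i\le k<j.\tag{2}$$

Flatness with constant $q$ means that $|L|$ always equals $M=|\log(q/(1-q))|$. If $r=0$, then $L=\pm w_i$, which proves part 1. Now assume the hypotheses of part 2.

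*Flip.* Since $f_h$ depends on $x_i$, some control $V$ has $T_h(V)=\pm w_h$. Since $x_h$ is the last child, (2) shows that flipping $v_h$ changes $L(V)$ by $\pm2w_h$. The two values of $L$ must be $M$ and $-M$. Hence $M=w_h$, that is, $q\in\{p_h,1-p_h\}$.

*Average.* Consider the $2^r$ controls that agree with $V$ outside $C$. On these, by (2), $T_i$ is constant and each $T_j$ with $j\in C$ averages to zero. So $L$ averages to $\pm w_i$. On the other hand, $L=w_h$ at $n$ of these controls and $L=-w_h$ at the rest, where $0<n<2^r$ because both signs occur. Therefore

$$\frac{w_i}{w_h}=\frac{|n-2^{r-1}|}{2^{r-1}}.$$

The numerator is less than $2^{r-1}$, and it is positive because $w_i>0$. This is (1). ∎

## Appendix 2

**Proof of Proposition 1**

We keep the notation of Appendix 1. At every control with $T_h\neq0$, the flip step gives $L-2T_h=-L$, so $L-T_h=0$. Start from such a control and vary the children other than $x_h$ in all $2^{r-1}$ ways. If none of them is a parent of $x_h$, then $T_h$ stays nonzero, and $L-T_h$ vanishes throughout. But by (2), the average of $L-T_h$ over these controls is $T_i\ne0$, a contradiction. ∎

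**Proof of Corollary 1**

Sinks are flat by Theorem 1. By Theorem 1 and Proposition 1, the edge from a flat variable with children to its last child is critical. This proves the first assertion.

For the second, we use induction on $d$, the case $d=1$ being trivial. Complementing $f_j$ and $e_j$ together preserves the DAG and the weights, so we may take all noise probabilities below $1/2$ in both models.

Let $x_i$ be a sink of the competing model. It is flat, and flatness depends only on the distribution, so it is a sink of the given model too. In either model, $p(x_i=1|X_i=V)$ is below $1/2$ when $f_i(V)=0$ and above $1/2$ when $f_i(V)=1$. The two models thus have the same $f_i$, and so the same parents of $x_i$.

Deleting $x_i$ leaves two BExSAMs with a common distribution. It creates no critical edge, since triangles and children can only disappear, and the set of fractions in (1) shrinks when $r$ decreases. The induction hypothesis completes the proof. ∎

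## Appendix 3

**Proof of Proposition 2**

Fix $M>0$ and write $A_j=A_j(M)$. Each $A_j$ is symmetric about zero and contains $\pm M$. With the notation of Appendix 1, put $S_j=T_i+\dots+T_j$ for $j\ge i$. The terms of non-children $j>i$ vanish, so $S_d=L$. We first show that

$$|L|\equiv M\text{ for some choice of the functions}\iff w_i\in A_i.\tag{3}$$

($\Rightarrow$) All values of $S_d$ lie in $A_d$. Suppose that all values of $S_j$ lie in $A_j$, where $j>i$. By (2), both $S_{j-1}+T_j$ and $S_{j-1}-T_j$ lie in $A_j$ at every control. Since $|T_j|\in\{0,w_j\}$, all values of $S_{j-1}$ lie in $A_{j-1}$. Descending to $S_i=\pm w_i$ gives $w_i\in A_i$.

($\Leftarrow$) Put $f_1=\dots=f_i=0$, so that $S_i$ is a constant in $A_i$. Suppose that the functions chosen so far make $S_{j-1}$ a function of $v_{i+1},\dots,v_{j-1}$ with values in $A_{j-1}$. Set

$$f_j=x_i\,g_j(x_{i+1},\dots,x_{j-1}),$$

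where $g_j=0$ when $S_{j-1}\in A_j$, and $g_j=1$ otherwise. In the first case $S_j=S_{j-1}\in A_j$. In the second, $S_j=S_{j-1}\pm w_j\in A_j$ by the definition of $A_{j-1}$. Continuing to $j=d$ proves (3).

*Part 1.* If $x_i$ is flat and has children, Theorem 1 gives $|L|\equiv w_h>w_i$ for its last child, and (3) gives $w_i\in A_i(w_h)$. Conversely, if $w_i\in A_i(w_h)$ and $w_h>w_i$, then (3) supplies functions with $|L|\equiv w_h$. The variable $x_i$ is then flat, and it is not a sink because $|L|\ne w_i$.

*Part 2.* The construction is the "bold play" strategy of gambling theory (Dubins and Savage, 1965). Take $d=r+1$, $i=1$ and $M=1$, and define

$$t_1=m/2^{r-1},\qquad t_j=|2t_{j-1}-1|\quad(2\le j\le r+1).$$

For $j\le r-1$, the number $t_j$ lies in $(0,1)$ and has reduced denominator $2^{r-j}$. Hence $t_{r-1}=1/2$, $t_r=0$ and $t_{r+1}=1$. Choose the positive weights $w_1=t_1$ and $w_j=1-t_{j-1}$ for $j\ge2$, realized by $p_j=1/(1+\exp w_j)$.

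We have $t_{j-1}+w_j=1$ and $t_{j-1}-w_j=\pm t_j$. Downward induction from $t_{r+1}=1$ therefore gives $t_j\in A_j$ for all $j$, and in particular $w_1\in A_1$. By (3), some functions give $|L|\equiv1\ne w_1$, so $x_1$ is flat and has children.

By Theorem 1, its last child has weight $1$, so the ratio is $m/2^{r-1}$. As $m$ is odd, (1) forces at least $r$ children, and there are only $r$ other variables. ∎
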